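# AN $n/4$ BARRIER FOR ROBUST UNIVERSALLY STRATEGYPROOF TWO-FACILITY LOCATION ON THE LINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the placement of two facilities on the line for $n$ strategic agents under the utilitarian social cost. Anonymous (2026) showed that a deterministic strategyproof mechanism with finite robustness has consistency at least $L_n\approx n/4$, even when every agent's location is predicted. In contrast, mechanisms that are strategyproof in expectation can have consistency arbitrarily close to 1. We determine how much of this gain survives under *universal* strategyproofness, which requires truthfulness for every outcome of the random choices. For every $n\ge7$, we prove that every universally strategyproof mechanism with finite robustness pays at least $L_n$ times the optimum on one explicit profile, with probability one and under every prediction. For full-profile predictions this consistency bound is exact. We also give a universally strategyproof mechanism that uses no prediction and has approximation ratio at most $(n+3)^2/(4n)$, which is less than $L_n+2$ for $n\ge7$. Thus the optimal prediction-free ratio in this class is $n/4+O(1)$, and under finite robustness no prediction improves it by as much as an additive 2. To our knowledge, this ratio was previously known only to lie between $1.207$ and $n-2$.

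## 1 INTRODUCTION

In strategic facility location, a planner asks agents for their locations and places facilities without using payments. Each agent pays her distance to the nearest facility, and the planner wants both truthful reports and a small total distance (Procaccia & Tennenholtz, 2013).

A randomized mechanism can offer two different incentive guarantees. It is *strategyproof in expectation* if lying never lowers an agent's expected distance. It is *universally strategyproof* if it is a lottery over deterministic strategyproof mechanisms (Nisan & Ronen, 2001). The second guarantee holds for every attitude toward risk, and it still holds if the random seed is published before the agents report.

**Mechanism Design for Two-Facility Location.** The TWO-EXTREMES mechanism opens facilities at the smallest and largest reports and has approximation ratio $n-2$ (Procaccia & Tennenholtz, 2013). Fotakis & Tzamos (2014) proved that this is the best deterministic ratio for $n\ge5$. They showed that every other deterministic strategyproof mechanism with a finite ratio has a dictator.

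Under strategyproofness in expectation, the Proportional mechanism has ratio 4 (Lu et al., 2010). This was recently improved to $11/3$ (Ma & Peng, 2026) and to about $3.519$ (Jia, 2026; Chan et al., 2026). The best published lower bound for randomized mechanisms that we know of is $(1+\sqrt2)/2\approx1.207$ as $n\to\infty$ (Ma & Peng, 2026). We know of no stronger lower bound for universally strategyproof mechanisms, and of no such mechanism with ratio below $n-2$.

**Learning-Augmented Mechanism Design.** A mechanism that receives a prediction is judged by two ratios: its *consistency*, when the prediction is correct, and its *robustness*, when the prediction is arbitrary (Agrawal et al., 2022; Xu & Lu, 2022). For two facilities, Lu et al. (2024) proved that deterministic mechanisms with finite robustness have consistency $\Omega(n)$.

Anonymous (2026), the work closest to ours, found the exact deterministic trade-off for $n\ge5$. When the full profile is predicted, the least consistency compatible with finite robustness is
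$$L_n=1+\frac{\lfloor (n-4)^2/4\rfloor}{n-4}=\begin{cases} n/4,& n\text{ even},\\[2pt] n/4-\frac1{4(n-4)},& n\text{ odd},\end{cases}$$
and any consistency below $n-2$ requires robustness at least $n-1$. When only an optimal facility pair is predicted, consistency cannot fall below $n-2$. The same paper obtains consistency $1+\varepsilon$ and robustness $O(1/\varepsilon^2)$ from full-profile predictions, using mechanisms that are strategyproof in expectation.

The step from $L_n$ to $1+\varepsilon$ both adds randomness and weakens the incentive guarantee. We ask how far the deterministic bounds can be improved by randomness alone.

### 1.1 OUR CONTRIBUTIONS

- **Lower bound.** For $n\ge7$, every universally strategyproof mechanism with finite robustness has consistency at least $L_n$, under either prediction type (Theorem 1). The lottery may have uncountable support, and its realizations need not have finite ratios. Even without predictions, this separates the two incentive guarantees by a factor linear in $n$.
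- **Upper bound.** For $n\ge3$, a prediction-free universally strategyproof mechanism has ratio at most $(n+3)^2/(4n)$ (Theorem 2). Asymptotically, this improves the optimal deterministic robustness, and the optimal deterministic facility-pair consistency, by a factor of four.

| Mechanism class | Ratio, no prediction | Consistency, facility pair | Consistency, full profile |
|---|---|---|---|
| Deterministic | $n-2$ | $n-2$ | $L_n$ |
| **Universal (this paper)** | in $[L_n,L_n+2)$ | in $[L_n,L_n+2)$ | $L_n$ |
| In expectation | $\le3.519$ | $\le3+\varepsilon$ | $\le1+\varepsilon$ |

*Table 1: Guarantees attainable with finite robustness, for $n\ge7$.*

The lower bound does not follow by averaging the deterministic one. That proof uses the characterization of Fotakis & Tzamos (2014), which needs a finite worst-case ratio. A lottery can have a finite ratio even though none of its realizations does. Proposition 2 gives a three-agent lottery with ratio at most 5 in which every realization violates the conclusion of their three-agent characterization. We therefore prove the structure we need from countably many conditions that hold almost surely.

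**Organization.** Section 2 fixes the model. Section 3 states both theorems and proves the upper bound and then the lower bound. Section 4 lists open questions, and Appendix A contains the three-agent example.

### 1.2 ADDITIONAL RELATED WORK

For one facility and the maximum cost, Brânzei & Procaccia (2015) showed that countably supported universally strategyproof mechanisms cannot beat ratio 2, whereas $3/2$ is attainable in expectation. Kanellopoulos & Voudouris (2026) study universal strategyproofness for two heterogeneous facilities with candidate locations, where agents pay their total distance to the facilities they approve.

Several of our ingredients come from earlier work. The constant $L_n$ and the profile that witnesses it are due to Anonymous (2026). Deviations by colocated agents were used by Lu et al. (2010). Isolating one agent to obtain a single-facility problem, and pushing two groups outward, adapt the well-separated instances of Fotakis & Tzamos (2014). The median formula in Lemma 6 is a version of the classical results of Moulin (1980) and Border & Jordan (1983). Lemmas 8 and 9 follow the style of pivotal-voter arguments (Barberà, 1983).

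Our mechanism may place a facility beyond the extreme report. This device appears in the dictatorial mechanisms of Lu et al. (2010), Fotakis & Tzamos (2014), and Anonymous (2026). We combine it with the standard implementation of proportional sampling by exponential clocks.

## 2 PRELIMINARIES

There are $n\ge3$ agents, forming a set $N$, with locations $x\in\mathbb R^n$. An outcome is a set $Y$ of one or two points. We write $d(z,Y)=\min_{y\in Y}|z-y|$ and
$$\mathrm{SC}(Y;x)=\sum_{i\in N}d(x_i,Y),\qquad \mathrm{OPT}(x)=\min_Y\mathrm{SC}(Y;x).$$
A point is *served* if it belongs to the outcome. Some optimal solution splits the sorted agents into two nonempty consecutive clusters and serves a median of each.

The notation $(A{:}s,\ G{:}u,\ K{:}v)$ denotes the profile in which the groups $A,G,K$ report $s,u,v$. We abbreviate $A\cup\{i\}$ and $A\setminus\{i\}$ by $A+i$ and $A-i$. A profile is *rational* if all its coordinates are rational.

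**Predictions and Strategyproofness.** A prediction $\pi$ is fixed before the agents report. A full-profile prediction is correct if it equals $x$. A facility-pair prediction is correct if it is optimal for $x$. A deterministic rule $f$ is *strategyproof* if $d(x_i,f(x))\le d(x_i,f(x_i',x_{-i}))$ for all $x$, $i$, and $x_i'$.

**Definition 1 (Universal Strategyproofness).** A mechanism $M$ is universally strategyproof if, for each prediction $\pi$, there are a probability space and deterministic strategyproof rules $f_\omega$ with the following property. For every $x$, the map $\omega\mapsto f_\omega(x)$ is measurable and has the law of $M(x;\pi)$. We call the rules $f_\omega$ the *realizations* of $M$.

**Definition 2 (Consistency and Robustness).** The robustness of $M$ is the least $R$ such that $\mathbb E[\mathrm{SC}(M(x;\pi);x)]\le R\cdot\mathrm{OPT}(x)$ for all $x$ and $\pi$, including when $\mathrm{OPT}(x)=0$. It is infinite if no such $R$ exists. The consistency $C$ is defined in the same way using only correct predictions. For a prediction-free mechanism, both equal the approximation ratio.

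We use the following standard facts throughout. They also hold for strategyproof rules that may output the empty set, with $d(z,\emptyset)=\infty$.

**Lemma 1 (Group Moves).** *Let $f$ be strategyproof.*

*(a) A group of agents who all report $u$ cannot lower $d(u,f(\cdot))$ by changing their reports.*

*(b) If $y$ is served and some agents change their reports to $y$, then $y$ is still served.*

*Proof.* Change one report at a time. In (a), each step is a deviation by an agent located at $u$, so it cannot lower the distance from $u$. In (b), an agent located at $y$ could obtain cost zero by giving her previous report. □

## 3 NEARLY TIGHT BOUNDS FOR UNIVERSALLY STRATEGYPROOF MECHANISMS

Set $U_n=(n+3)^2/(4n)$.

**Theorem 1.** *For every $n\ge7$, there is a profile $x^*$ with $\mathrm{OPT}(x^*)>0$ such that the following holds. For every universally strategyproof mechanism $M$ with finite robustness and every prediction $\pi$,*
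$$\mathrm{SC}(M(x^*;\pi);x^*)\ge L_n\,\mathrm{OPT}(x^*)\quad\text{with probability one}.$$
*In particular, such a mechanism has $R\ge C\ge L_n$ under either prediction type.*

**Theorem 2.** *For every $n\ge3$, there is a prediction-free universally strategyproof mechanism with approximation ratio at most $U_n$.*

For $n\ge7$ we have
$$U_n-L_n\le\frac32+\frac9{4n}+\frac1{4(n-4)}<2.$$
The two theorems therefore determine the whole trade-off up to an additive 2. Every attainable finite pair $(C,R)$ has both coordinates at least $L_n$, and $(U_n,U_n)$ is attainable. With full-profile predictions, consistency exactly $L_n$ is attained with finite robustness by a deterministic mechanism (Anonymous, 2026, Theorem 1). Hence the constant in Theorem 1 is optimal.

### 3.1 UPPER BOUND

One facility goes to a random agent, the anchor. The two sides of the anchor then compete for the other facility. Each agent is quoted a personal price, measured as a distance from the anchor, that depends only on reports from the opposite side.

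**Definition 3 (Random-Price Mechanism).** Draw an anchor $t\in N$ uniformly, and draw independent rate-one exponential variables $\xi_j>0$ for $j\in N$. Given the reports, put $z=x_t$ and $\delta_j=|x_j-z|$. If all reports equal $z$, return $\{z\}$. Otherwise let
$$\Lambda_-=\max_{x_j<z}\frac{\delta_j}{\xi_j},\qquad \Lambda_+=\max_{x_j>z}\frac{\delta_j}{\xi_j},$$
where an empty maximum is zero.

- An agent $j$ to the right of $z$ has price $2\Lambda_-\xi_j$. She *accepts* if it is at most $2\delta_j$.
- An agent $j$ to the left of $z$ has price $2\Lambda_+\xi_j$. She accepts if it is less than $2\delta_j$.

Exactly one side contains an accepting agent: the right side if $\Lambda_+\ge\Lambda_-$, and the left side otherwise. Open one facility at $z$ and the other on that side. Its distance from $z$ is the larger of the lowest accepted price and the largest $\delta_j$ on that side.

**Lemma 2.** *For every fixed $t$ and $\xi$, this rule is strategyproof.*

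*Proof.* The anchor and all agents located at $z$ have cost zero. Consider another agent $i$ at true distance $\delta>0$ from $z$, and fix the other reports. Under her truthful report, define:

- $p_i$, her own price;
- $p_0$, the lowest price accepted by another agent on her side, or $\infty$ if there is none;
- $\rho_0$, the largest distance of another agent on her side, or $0$ if there is none.

Put $\theta=\max\{\rho_0,\min\{p_0,p_i\}\}$.

Whatever $i$ reports, a facility on her true side is at distance at least $\theta$ from $z$. Indeed, a report on that side changes no price there. Any other report removes her price from that side, weakly raises the remaining prices, and creates no new acceptance there.

If $\theta\ge2\delta$, no such facility is better for her than $z$. If $\theta<2\delta$, then under her truthful report her side wins, and the lowest accepted price is $\min\{p_0,p_i\}$. The second facility is then at distance $\max\{\delta,\theta\}$, which is the point of $[\theta,\infty)$ nearest to $\delta$. □

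*Proof of Theorem 2.* Lemma 2 gives universal strategyproofness. Let $I$ and $J$ be the left and right optimal clusters, with sizes $m,m'$ and costs $P,Q$.

Condition on an anchor $t\in I$, and translate so that $z=0$. The agents of $I$ pay at most $\sum_{j\in I}\delta_j$. Put $W_t=\sum_{x_j<0}\delta_j$ and $\rho=\max_jx_j$. We claim that the expected cost of $J$ is at most
$$\sum_{j\in J}(\rho-x_j)+2W_t\ \le\ (m'-1)Q+2W_t. \tag{1}$$
The displayed inequality holds because the span of $J$ is at most $Q$ and one summand is zero.

The claim is trivial if $\rho=0$. Otherwise let $H=\{j:x_j>\rho/2\}$, and let $\mathcal E$ be the event that some agent of $H$ has price at most $\rho$. Such an agent accepts, because $\rho<2\delta_j$. So on $\mathcal E$ the second facility is exactly $\rho$, and each $j\in J$ pays at most $\rho-x_j$. Outside $\mathcal E$, she pays at most
$$x_j\le(\rho-x_j)+\rho\,\mathbf 1_{\{j\in H\}}.$$

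If $W_t=0$, then $\mathcal E$ is certain. Otherwise $1/\Lambda_-$ and $\min_{j\in H}2\xi_j/\rho$ are independent exponential variables with rates $W_t$ and $|H|\rho/2$. The event $\mathcal E$ fails exactly when the first is smaller. The expected extra cost is therefore at most
$$|H|\rho\cdot\frac{W_t}{W_t+|H|\rho/2}\le2W_t,$$
which proves the claim.

Let $\Delta$ be the sum of $|x_i-x_j|$ over unordered pairs in $I$. The triangle inequality through a median gives $\Delta\le(m-1)P$. We also have $\sum_{t\in I}\sum_{j\in I}|x_j-x_t|=2\Delta$ and $\sum_{t\in I}W_t=\Delta$. Hence the conditional expected costs for anchors in $I$ sum to at most $4(m-1)P+m(m'-1)Q$.

The acceptance used above was strict, so the reflected argument applies to anchors in $J$. Therefore
$$\mathbb E[\mathrm{SC}]\le\frac{(m-1)(m'+4)}nP+\frac{(m'-1)(m+4)}nQ\le U_n\,(P+Q),$$
since the two factors in each numerator sum to $n+3$. □

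### 3.2 LOWER BOUND

We will show that, on a profile with two large groups and an outlier beyond each, almost every realization fails to serve both groups from inside the range of the reports. The main tool is a *probe*, an agent who reports a very distant point. One facility follows the probe, and the facility left behind is an option that she can always obtain. This option constrains the outcome when she reports truthfully.

#### 3.2.1 Tame Rules and the Half-Line Lemma

**Definition 4 (Tame Rule).** A deterministic strategyproof rule $f$ is *tame* if it satisfies two conditions.

- **(T1)** On every rational profile with at most two occupied points, all occupied points are served.
- **(T2)** For every rational profile $x$, nonempty $K\subseteq N$, and sign $\sigma\in\{-1,1\}$, we have $d\big(\sigma2^m,f(x_{-K},K{:}\sigma2^m)\big)=o(2^m)$ as the integer $m$ tends to infinity.

Tameness is preserved by reflecting the line.

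**Lemma 3.** *If a universally strategyproof mechanism has finite robustness, then for each prediction almost every realization is tame.*

*Proof.* There are countably many conditions, so it suffices to check each separately. A profile in (T1) has optimum zero, and hence cost zero almost surely. The profiles in one instance of (T2) have optima bounded independently of $m$. If $X_m$ denotes the distance in (T2), robustness gives $\mathbb E\sum_m2^{-m}X_m<\infty$. Thus $2^{-m}X_m\to0$ almost surely. □

From now on, fix a tame rule $f$. For every partition $N=A\sqcup B$ with $B\neq\emptyset$,
$$t\in f(A{:}s,\ B{:}t)\qquad\text{for rational }s\text{ and real }t. \tag{2}$$
This follows from (T1) and Lemma 1(a), since $B$ can report rational points arbitrarily close to $t$.

The next lemma says that when two groups always share one facility on a half-line, the outer group receives it.

**Lemma 4 (Half-Line Lemma).** *Let $N=A\sqcup G\sqcup K$ with all parts nonempty, let $s$ be rational, and let $\psi$ be real. For real $u$ and rational $v$ with $\psi<u<v$, put $Y(u,v)=f(A{:}s,G{:}u,K{:}v)$. Suppose that every $Y(u,v)$ has at most one point above $\psi$. Then $Y(u,v)\cap(\psi,\infty)=\{v\}$ for all such $u,v$. The reflected statement also holds.*

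*Proof.* Shift coordinates so that $\psi=0$. The letters $v,v',v''$ always denote points that were rational before the shift.

By (2), the group $K$ can obtain a facility at $u$ by reporting $u$. So $Y(u,v)$ has a unique positive point $h(u,v)$. It lies in $[u,2v-u]$ and is the facility nearest to $v$. Set $h(v,v)=v$, which is a served point by (2). Lemma 1(a), applied to $K$ and to $G$, gives
$$|v-h(u,v)|\le|v-h(u,v')|\qquad(u<v,\ u<v'), \tag{3}$$
$$|u-h(u',v)|<u\ \Longrightarrow\ h(u,v)-u\le|u-h(u',v)|\qquad(0<u,u'\le v). \tag{4}$$
By (4), the set $S_v=\{y\in(0,v]:h(y,v)=y\}$ is closed in $(0,v]$ and contains every value $h(u,v)\le v$.

Call $(u,v)$ *inner* if $u<v$ and $h(u,v)=u$. Steps 1–3 show that no pair is inner.

*Step 1: If $(u,v)$ is inner, so is every $(u',v')$ with $u\le u'<v'\le v$.*

For $u<v'<v$, we have $h(u,v')\in[u,2v-u)$, and (3) excludes the interval $(u,2v-u)$. So $(u,v')$ is inner for all $u<v'\le v$.

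It remains to show $[u,v']\subseteq S_{v'}$. Both endpoints belong to $S_{v'}$. Suppose that $(y_0,y_1)$ is a component of $[u,v']\setminus S_{v'}$, and choose $y$ with $y_0<y<(y_0+y_1)/2$. By (4), $h(y,v')\in[y,2y-y_0]\subset(y_0,y_1)$. This value belongs to $S_{v'}$, a contradiction.

*Step 2: If $(u,v)$ is inner, so is $(u,v')$ for every $v'\in(u,2u)$.*

Let $\theta$ be the infimum of the values $h(u,v'')$ that exceed $u$, with $\theta=\infty$ if there are none. By (3), $\theta\ge2v-u>u$.

Suppose $\theta<3u$, and choose $v'$ with $(u+\theta)/2<v'<\min\{\theta,2u\}$. Then (3) gives $|v'-h(u,v')|\le\theta-v'<v'-u$. Hence $h(u,v')\ne u$, so $h(u,v')\ge\theta>v'$. But (4) with $u'=v'$ gives $h(u,v')\le v'$, a contradiction.

Thus $\theta\ge3u$. For $v'<2u$ we get $h(u,v')\le2v'-u<\theta$, and so $h(u,v')=u$.

*Step 3: No pair is inner.*

Suppose some inner pair has first coordinate $u_0$. By Steps 1 and 2, if $u$ is the first coordinate of an inner pair, then so is every point of $[u,2u)$. Iterating, and applying Step 2 again, we obtain
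$$h(u,v')=u\qquad\text{whenever }u_0\le u<v'<2u. \tag{5}$$

Fix $v>u_0$, and let $\theta=\min(S_v\cap[u_0,v])$. Suppose $\theta>u_0$, and choose $u$ with $\max\{u_0,\theta/2\}<u<\theta$. By (4), $h(u,v)\le\theta$, and the minimality of $\theta$ forces $h(u,v)=\theta$. Now take $v'\in((u+\theta)/2,\theta)$. By (5), $h(u,v')=u$, although $h(u,v)=\theta$ is closer to $v'$. This contradicts (3).

So $(u_0,v)$ is inner for every $v>u_0$. Fix a point $u>u_0$ that was rational before the shift. By Step 1, no facility of $Y(u,v)$ exceeds $u$, however large $v$ is. This contradicts (T2).

*Step 4: $h(u,v)=v$.*

A value $y=h(u,v)<v$ would make $(y,v)$ inner. So $h(u,v)\ge v$ for all pairs.

Suppose $h(u,v)>v$. Let $\theta$ be the supremum of $u$ and all values $h(u,v'')\le v$. By (3) and $h(u,v)\le2v-u$, we have $\theta\le2v-h(u,v)<v$. Take $v'\in(\theta,(\theta+v)/2)$. The group $K$ can obtain facilities arbitrarily close to $\theta$, so $h(u,v')\le2v'-\theta<v$. By the definition of $\theta$, this gives $h(u,v')\le\theta<v'$, a contradiction. □

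#### 3.2.2 Probes and Thresholds

Fix a free ultrafilter on the positive integers, and take all limits in $m$ along it, in $[-\infty,\infty]$. Let $p\in N$, and let $x$ be a profile of $N-p$. Take the limits of the lower and the upper facility of $f(x,p{:}2^m)$, and let $F_p(x)$ be the set of those limits that are finite. Then
$$d(z,F_p(x))=\lim_m d\big(z,f(x,p{:}2^m)\big)\qquad\text{for every real }z.$$
Consequently $F_p$ is strategyproof. By (T2), it has at most one point on each rational profile. By (2), it contains $t$ when all of $N-p$ report $t$. Finally, since $p$ can report $2^m$,
$$d\big(z,f(x,p{:}z)\big)\le d(z,F_p(x))\qquad\text{for every real }z. \tag{6}$$

**Lemma 5 (Option Intervals).** *Let $N-p=A\sqcup B$ with both parts nonempty, and let $s$ be rational. Then $O(s)=\{t\ge s:t\in F_p(A{:}s,B{:}t)\}$ is a closed interval containing $s$. For rational $t>s$, the set $F_p(A{:}s,B{:}t)$ consists of the single point $\min\{t,\sup O(s)\}$.*

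*Proof.* The set $O(s)$ contains $s$ and is closed by Lemma 1(a). Let $t>s$ be rational. The group $B$ can obtain $s$, so $F_p(A{:}s,B{:}t)$ is a single point $g\ge s$. By Lemma 1, $g$ belongs to $O(s)$ and is a point of $O(s)$ nearest to $t$.

Suppose $O(s)$ has a bounded gap, and take a rational $t$ strictly inside its upper half. Then $g>t$. The group $A$ gains by reporting $t$, which yields a facility at $t$. This contradicts Lemma 1(a). □

**Lemma 6 (Thresholds).** *For each $p\in N$ there are numbers $\varphi_p(B)\in[-\infty,\infty]$, for $B\subseteq N-p$, that are nondecreasing in $B$ and satisfy $\varphi_p(\emptyset)=-\infty$ and $\varphi_p(N-p)=\infty$. For every partition $N-p=A\sqcup B$ into nonempty parts, writing $\varphi=\varphi_p(B)$, the following hold.*

*(a) For rational $s<t$, we have $F_p(A{:}s,B{:}t)=\{\operatorname{med}(s,t,\varphi)\}$.*

*(b) Let $B=G\sqcup K$ with both parts nonempty. Let $s,v$ be rational and $u$ real, with $\max\{s,\varphi\}<u<v$. Then $f(A+p{:}s,\ G{:}u,\ K{:}v)$ contains $v$ and does not contain $u$.*

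*(c) Let $A=K\sqcup G$ with both parts nonempty. Let $v,t$ be rational and $u$ real, with $v<u<\min\{t,\varphi\}$. Then $f(K{:}v,\ G{:}u,\ B+p{:}t)$ contains $v$ and does not contain $u$.*

*Proof.* (a) For rational $s<t$, let $g(s,t)$ be the point of $F_p(A{:}s,B{:}t)$. The properties of $F_p$ used in Lemma 5 are invariant under reflection. That lemma and its reflection give, for rational $s\le s'<t'\le t$,
$$g(s,t')=\min\{t',g(s,t)\},\qquad g(s',t')=\max\{s',g(s,t')\}.$$
Thus $g(s',t')=\operatorname{med}(s',t',g(-m,m))$ for all large $m$. Take $\varphi=\lim_m g(-m,m)$.

For monotonicity, let $s<t<\varphi_p(B)$ be rational. Then $t\in F_p(A{:}s,B{:}t)$, and by Lemma 1(b) this persists when more agents join $B$ at $t$. So every superset of $B$ has threshold at least $t$.

(b) Put $\psi=\max\{s,\varphi\}$. By (a) and Lemma 5, $O(s)=[s,\psi]$. By Lemma 1(b), as long as $A$ reports $s$, no reports of $B$ give $F_p$ a point above $\psi$.

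The group $B$, located at $v$, can obtain $\psi$ by reporting it. Hence $\psi\in F_p(A{:}s,B{:}v)$. The group $G$, located at $u$, can in turn obtain $\psi$ by reporting $v$. Hence $\psi\in F_p(A{:}s,G{:}u,K{:}v)$.

By (6) with $z=s$, the outcome $f(A+p{:}s,G{:}u,K{:}v)$ has a facility at or below $\psi$. This holds for all real $u$ and rational $v$ with $\psi<u<v$, so Lemma 4 applies.

(c) Reflect the proof of (b), using (6) with $z=t$. □

#### 3.2.3 From a Pivot to a Dictator

Assume $n\ge7$. Fix a rational number $w$ different from all the finitely many thresholds. For each $p$, define
$$\mathcal R_p=\{S\subseteq N-p:\varphi_p(S)>w\},\qquad \mathcal L_p=\{S\subseteq N-p:(N-p)\setminus S\notin\mathcal R_p\}.$$
These are the groups that can pull the facility of $F_p$ to the right and to the left of $w$. Both families are closed under taking supersets within $N-p$. Every member of $\mathcal L_p$ meets every member of $\mathcal R_p$.

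Call a triple of agents *right* if it lies in $\mathcal R_q$ for every $q$ outside it, and define *left* triples in the same way. Since $n\ge7$, some agent lies outside any two triples. Hence
$$\text{every left triple meets every right triple.} \tag{7}$$

**Lemma 7 (A Served Pivot).** *Let $N=A\sqcup\{p,k\}\sqcup B$ with $A,B$ nonempty. Suppose that $A+k\in\mathcal L_p$ and $B+k\in\mathcal R_p$. Then $w\in f(A{:}s,\{p,k\}{:}w,B{:}t)$ for all rational $s<w<t$.*

*Proof.* Consider $F_p(A{:}s,k{:}w,B{:}t)$. By Lemma 6(a), each of the groups $A$ and $B$ can obtain $w$ by reporting $w$. This set is therefore a single point that is both at most $w$ and at least $w$. Now apply (6) with $z=w$. □

**Lemma 8 (Pivot Triples).** *Under the hypotheses of Lemma 7, the triple $\{p,k,a\}$ is left for every $a\in A$, and $\{p,k,b\}$ is right for every $b\in B$.*

*Proof.* Suppose $\varphi_q(\{p,k,b\})<w$ for some $q\notin\{p,k,b\}$. Fix a rational $t>w$, and let $s<w$ be rational. Apply Lemma 6(b) with probe $q$, $G=\{p,k\}$, and $K=\{b\}$. It shows that $t$ is served when $\{p,k\}$ reports $w$, agent $b$ reports $t$, and everyone else reports $s$.

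Moving the rest of $B$ to $t$ keeps $t$ served. Together with Lemma 7, this gives $f(A{:}s,\{p,k\}{:}w,B{:}t)=\{w,t\}$ for every rational $s<w$, contradicting (T2). The claim about left triples follows in the same way from Lemma 6(c). □

**Lemma 9 (A Common Dictator for All Probes).** *Suppose there are distinct agents $p,a,b$ with $\{a\}\notin\mathcal L_p$ and $\{b\}\notin\mathcal R_p$. Then there is an agent $e$ such that*
$$\varphi_q(\{e\})=\infty\quad\text{and}\quad\varphi_q(N-q-e)=-\infty\qquad\text{for every }q\ne e.$$

*Proof.* Call a pair $T\subseteq N\setminus\{a,b\}$ an *$(a,b)$-pair* if $T+a$ is left and $T+b$ is right. By (7), any two $(a,b)$-pairs intersect. We use the following rule:

> $(*)$ If $b\in B\subset B'\subseteq N\setminus\{q,a\}$, where $q\neq a$, $B\notin\mathcal R_q$, and $B'\in\mathcal R_q$, then $\{q,k\}$ is an $(a,b)$-pair for some $k\in B'\setminus B$.

To prove it, add the elements of $B'\setminus B$ to $B$ one at a time. Let $k$ be the element whose addition first produces a member of $\mathcal R_q$, and apply Lemma 8.

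By hypothesis, $(*)$ applies with $q=p$, $B=\{b\}$, and $B'=N-p-a$. It gives an $(a,b)$-pair $T$. Put $Z=N\setminus(T\cup\{a,b\})$, so that $|Z|\ge3$.

*Step 1: Some $e\in T$ satisfies $\{e\}\in\mathcal L_q\cap\mathcal R_q$ for all $q\in Z$.*

Let $q\in Z$. Since $T+a\in\mathcal L_q$, we have $\{b\}\notin\mathcal R_q$. Since also $T+b\in\mathcal R_q$, rule $(*)$ gives an $(a,b)$-pair $\{q,e_q\}$ with $e_q\in T$. These pairs intersect one another, so $e_q$ is the same agent $e$ for all $q\in Z$. Write $T=\{e,c\}$, and let $q,q'$ be any two distinct members of $Z$.

If $\{b,e\}\notin\mathcal R_q$, then $(*)$ makes $\{q,c\}$ an $(a,b)$-pair disjoint from $\{q',e\}$, which is impossible. So $\{b,e\}\in\mathcal R_q$ for all $q\in Z$. Exchanging left with right and $a$ with $b$ gives $\{a,e\}\in\mathcal L_q$ for all $q\in Z$.

Lemma 8, with probe $q'$, pivot $e$, and $A=\{a\}$, now shows that $\{q',e,c\}$ is right. Suppose $\{e\}\notin\mathcal R_q$. Then Lemma 8, with probe $q$, pivot $b$, and $B=\{e\}$, shows that $\{q,b,a\}$ is left. These triples are disjoint, contradicting (7). Hence $\{e\}\in\mathcal R_q$, and symmetrically $\{e\}\in\mathcal L_q$.

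*Step 2: The same holds for every $q^*\ne e$.*

Let $q^*\in\{a,b,c\}$. Choose distinct $q,q'\in Z$ and distinct $a^*,b^*\notin\{q,q',q^*,e\}$. By Step 1 and Lemma 8, $\{q,e\}$ is an $(a^*,b^*)$-pair. Applying Step 1 to this pair gives an agent $e^*$ such that $\{e^*\}$ belongs to $\mathcal L_{q'}$, $\mathcal R_{q'}$, $\mathcal L_{q^*}$, and $\mathcal R_{q^*}$. The sets $\{e^*\}\in\mathcal L_{q'}$ and $\{e\}\in\mathcal R_{q'}$ must meet, so $e^*=e$.

*Step 3: The thresholds are infinite.*

Let $\psi=\max_{q\ne e}\varphi_q(N-q-e)$. By Steps 1 and 2, $\psi<w$. Suppose that $\psi$ is finite and is attained by $q_0$. Choose $q\notin\{e,q_0\}$, and put $K=N\setminus\{e,q_0,q\}$. Fix rationals $u>\psi$ and $v>2u-\psi$, and let $s<\psi$ be rational.

Lemma 6(b), with probe $q$, gives $v\in f(\{e,q\}{:}s,\ q_0{:}u,\ K{:}v)$. After moving $q$ to $v$, the outcome
$$f(e{:}s,\ q_0{:}u,\ K+q{:}v)$$
still contains $v$. By Lemma 6(a), $F_{q_0}(e{:}s,K+q{:}v)=\{\psi\}$. So by (6) the same outcome also contains a point of $[\psi,2u-\psi]$.

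Both facilities are therefore at least $\psi$ for every rational $s<\psi$, contradicting (T2). Hence $\psi=-\infty$. The reflected argument, using Lemma 6(c), gives $\min_{q\ne e}\varphi_q(\{e\})=\infty$. □

#### 3.2.4 The Hard Profile

**Proposition 1.** *Let $f$ be tame. Let $N=\{\ell\}\sqcup I\sqcup J\sqcup\{r\}$ with $|I|\ge3$ and $|J|\ge2$, let $\alpha,\beta,D$ be positive rationals, and put*
$$x=(\ell{:}-\alpha,\ \ I{:}0,\ \ J{:}D,\ \ r{:}D+\beta).$$
*Then $f(x)$ is not of the form $\{y_1,y_2\}$ with $-\alpha<y_1<D/2<y_2<D+\beta$.*

*Proof.* Suppose it is. By Lemma 1(b),
$$y_2\in f(I{:}0,\ J+\ell{:}y_2,\ r{:}D+\beta), \tag{8}$$
$$y_1\in f(\ell{:}-\alpha,\ I+r{:}y_1,\ J{:}D). \tag{9}$$
Choose the number $w$ of Section 3.2.3 with $\max\{0,y_1\}<w<\min\{D,y_2\}$. Comparing (8) with Lemma 6(b), and (9) with Lemma 6(c), gives
$$I-i\notin\mathcal L_i\ \text{ for all }i\in I,\qquad J-j\notin\mathcal R_j\ \text{ for all }j\in J. \tag{10}$$

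We first verify the hypothesis of Lemma 9. Take distinct $i,i',i''\in I$. By (10), $\{i'\}$ belongs to neither $\mathcal L_i$ nor $\mathcal L_{i''}$. If $\{i''\}\notin\mathcal R_i$, use $(p,a,b)=(i,i',i'')$.

Otherwise $\varphi_i(\{i''\})>w$. Put $K=N\setminus\{i,i'',\ell\}$. Whenever $2^m>w$, Lemma 6(c) with probe $i$ gives
$$w-1\in f(K{:}w-1,\ \ell{:}w,\ \{i,i''\}{:}2^m).$$
Move $i$ to $w-1$ and take the limit in $m$. This gives $w-1\in F_{i''}(K+i{:}w-1,\ \ell{:}w)$. By Lemma 6(a), $\{\ell\}\notin\mathcal R_{i''}$, so we can use $(p,a,b)=(i'',i',\ell)$.

Let $e$ be the agent supplied by Lemma 9. If $e\in I$, then $I-i\in\mathcal L_i$ for any $i\in I-e$, contrary to (10). Likewise $e\notin J$. So $e$ is one of the two outliers.

Suppose $e=\ell$, and take $j\in J$. Then $\varphi_j(N-j-\ell)=-\infty$. For rational $s$ and real $u$ with $s<u<D$, Lemma 6(b) gives
$$D\in f(\{\ell,j\}{:}s,\ I+r{:}u,\ J-j{:}D).$$
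Moving $j$ to $D$ keeps $D$ served. Thus $f(\ell{:}s,\ I+r{:}u,\ J{:}D)$ always has at most one point below $D$. By the reflected form of Lemma 4, that point is $s$. Taking $s=-\alpha$ and $u=y_1$ contradicts (9).

If $e=r$, take $i\in I$, so that $\varphi_i(\{r\})=\infty$. Lemma 6(c), followed by moving $i$ to $0$, shows that $0\in f(I{:}0,\ J+\ell{:}u,\ r{:}t)$ for all real $u$ and rational $t$ with $0<u<t$. By Lemma 4, the only positive facility is $t$. This contradicts (8). □

*Proof of Theorem 1.* We use the four-location instance of Anonymous (2026). Let $x^*$ be the profile of Proposition 1 with
$$|I|=m=\left\lceil\tfrac{n-2}2\right\rceil,\quad |J|=m'=\left\lfloor\tfrac{n-2}2\right\rfloor,\quad\alpha=m'-1,\quad\beta=m-1,\quad D=n^2.$$
Since $n\ge7$, we have $m\ge3$ and $m'\ge2$. The optimum is positive because four points are occupied. The outcome $\{0,D\}$ shows that $\mathrm{OPT}(x^*)\le\alpha+\beta=n-4$.

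Suppose a tame rule has cost less than $mm'-1$ on $x^*$. Since $mm'-1<D/4$, it has one facility $y_1$ within $D/4$ of $0$ and another, $y_2$, within $D/4$ of $D$. The agents of $I+\ell$ use $y_1$, and those of $J+r$ use $y_2$.

If $y_1\le-\alpha$, the cost is at least $m\alpha+\beta=mm'-1$. If $y_2\ge D+\beta$, the cost is at least $\alpha+m'\beta=mm'-1$. Proposition 1 excludes the remaining case.

Every tame rule therefore has cost at least
$$mm'-1=(n-4)+(m-1)(m'-1)=(n-4)L_n\ge L_n\,\mathrm{OPT}(x^*).$$
By Lemma 3, for each prediction this holds for almost every realization. Choosing a prediction that is correct for $x^*$ gives $C\ge L_n$. □

## 4 CONCLUSION

For two facilities on the line and $n\ge7$ agents, the best universally strategyproof approximation ratio lies in $[L_n,L_n+2)$. Under finite robustness, no prediction lowers consistency below $L_n$. Random choices alone thus reduce the deterministic robustness by a factor approaching four, but they do not improve the best full-profile consistency. Constant guarantees require a weaker incentive requirement.

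The exact prediction-free ratio within this interval remains open. Our lower bound also leaves out $n=6$, where $L_6=3/2$ and the argument for (7) fails. Finally, one could require only that truthful reporting stochastically dominate every misreport. This lies between the two guarantees compared here, and we do not know whether it permits a ratio of $o(n)$.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI model. The proofs have not been refereed or machine-checked.

## REPRODUCIBILITY STATEMENT

The proofs of Theorems 1 and 2 are self-contained and use no computation. Attainment of consistency exactly $L_n$ is cited from Anonymous (2026). Appendix A uses one theorem of Fotakis & Tzamos (2014), which is stated there.

## A WHY THE DETERMINISTIC CHARACTERIZATION CANNOT BE AVERAGED

For three agents, Fotakis & Tzamos (2014, Theorem 3.2 of the arXiv version) implies the following. If a deterministic strategyproof rule has a finite ratio, then at most one of the three agents is ever served while she lies strictly between the other two.

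**Proposition 2.** *For $n=3$, there is a universally strategyproof mechanism with ratio at most 5 whose realizations all serve $\max\{x_1,x_2\}$ on every profile. Consequently, every realization has an infinite ratio.*

*Proof.* Let $\eta$ be uniform on $[0,1)$, and let $\varepsilon_0,\varepsilon_1,\dots$ be independent fair bits. For $k\in\mathbb Z$, the level-$k$ grid is
$$\eta+\sum_{0\le i<k}\varepsilon_i2^i+2^k\mathbb Z.$$
Its *cells* are the left-closed, right-open intervals between consecutive grid points. The grids are nested, and each has a uniform offset. Almost surely every bounded set lies in a cell, and we discard the exceptional null set.

For $z<c$, let $g(z,c)$ be the left endpoint of the smallest cell containing both points. It is nonincreasing in $c$. Given the reports, put $a=\min\{x_1,x_2\}$, $z=\max\{x_1,x_2\}$, $c=x_3$, and $\theta=\inf\{c'>z:g(z,c')\le2a-z\}$. Return
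$$\begin{cases}\{\min\{a,c\},\,z\},& c\le z,\\ \{\min\{a,g(z,c)\},\,z\},& c>z\text{ and }g(z,c)>2a-z,\\ \{z,\,\max\{c,2\theta-z\}\},& c>z\text{ and }g(z,c)\le2a-z.\end{cases}$$

*Strategyproofness.* Agent 3 can obtain only facilities in $(-\infty,a]\cup\{z\}\cup[2\theta-z,\infty)$. Her truthful report yields a point of this set nearest to her.

Among agents 1 and 2, one located at $z$ is served. Consider one located at $a<z$. If $c\le z$, the rule agrees with TWO-EXTREMES on all her reports, so she cannot gain. Suppose $c>z$. Every facility below $z$ that she can obtain is at most $g(z,c)$:

- For reports at most $z$, this is immediate.
- For a report $z'\in(z,c)$, the inequality $g(z',c)<z$ implies $g(z',c)=g(z,c)$.
- Reports at least $c$ produce no facility below $z$.

Her truthful report yields a nearest point of $(-\infty,g(z,c)]\cup[z,\infty)$, so again she cannot gain.

*Approximation.* If $c\le z$, the two extremes are served, which is optimal for three agents. Otherwise put $\lambda=z-a$ and $\rho=c-z$. Then $\mathrm{OPT}=\min\{\lambda,\rho\}$, and the cost never exceeds $\lambda+\rho$.

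Suppose $\rho\le\lambda$. With probability at least $1-2\rho/\lambda$, the points $z$ and $c$ share a cell of length at most $\lambda$. The output is then $\{a,z\}$, so the expected cost is at most $3\rho$.

Suppose $\lambda<\rho$. With probability at least $1-4\lambda/\rho$, no grid of spacing greater than $\rho/2$ has a point in $(z-2\lambda,z]$. In that event $g(z,z+\rho/2)\le2a-z$, so $\theta\le z+\rho/2$ and the output is $\{z,c\}$. The expected cost is therefore at most $5\lambda$.

Finally, every realization serves the middle agent both when $x_1<x_2<x_3$ and when $x_2<x_1<x_3$. By the cited theorem, its ratio is infinite. □
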